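\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs,bm}

\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\wass}{\mathsf{W}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Least Favorable Distributions in Wasserstein Ambiguity Sets using Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit robust quickest change detection when the pre- and post-change distributions lie in Wasserstein balls around two empirical distributions. Xie (2022) showed that the least favorable pair, which minimizes the KL divergence between the balls, is given by a finite convex program on the training samples. We give a short proof that uses no duality. Each point is rounded at random to one of two samples that supply its mass. By the triangle inequality neither transport cost increases, and by Jensen's inequality the divergence does not increase. The proof covers every metric space and all radii. For positive radii, the same rounding also extends the least favorable likelihood ratio to the whole space so that the CUSUM test is asymptotically minimax.
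\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection, an alarm should be raised soon after the distribution of a data stream changes, and rarely before. The cumulative sum (CUSUM) test \cite{page} does this when both distributions are known. When they are only known to lie in two \emph{ambiguity sets}, one runs the test on a pair of \emph{least favorable distributions} (LFDs). In \cite{uvm}, this is shown to be minimax under a stochastic ordering condition. In \cite{mf}, asymptotic optimality is obtained under a weaker condition, and the LFDs minimize the Kullback--Leibler (KL) divergence between the sets.

This minimization is infinite-dimensional. The main theorem of Xie \cite[Theorem 1]{xie} states that, for Wasserstein balls around empirical distributions, it can be restricted to distributions on the training samples. Such a reduction was obtained earlier for robust hypothesis testing, with other divergences, in \cite[Theorem 3]{gxxx} and \cite[Lemma 2]{xgx}. The proofs we know of all go through duality, and the recent work \cite{dg} also relies on it. In \cite{xie}, following \cite{gxxx}, the constraints are replaced by Lagrange multipliers and Kantorovich potentials, and an infimum is exchanged with a supremum. Mass is then sent to the samples by a map that depends on the dual variables. The return from the dual problem to the finite program is referred to \cite{gxxx}.

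The contribution of this paper is a direct proof, which turns any feasible pair of distributions into a feasible point of the finite program that is at least as good. Two ideas come from the earlier work. The use of the triangle inequality to move shared mass to one of its two sources is due to \cite{gxxx,xgx}, and the fact that a common map cannot increase the KL divergence is used in \cite{xie}. What we add is to choose between the two sources \emph{at random}, with odds that respect both transport budgets at once. This makes the dual problem unnecessary.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:theory} states the reduction, describes the rounding, and gives its consequences. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Problem Setup}\label{sec:setup}

Let $(\cX,c)$ be a metric space and $\scrP(\cX)$ its set of Borel probability measures. We observe independent $X_1,X_2,\ldots$, with law $\mu$ before an unknown time $\tau$ and law $\nu$ from time $\tau$ on. Expectation is denoted by $\bE_\tau^{\mu,\nu}$, or by $\bE_\infty^\mu$ if no change occurs. We write $\bE^\mu[h]=\int h\,d\mu$.

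\begin{definition}[KL divergence]
If $\nu$ has a density $\rho$ with respect to $\mu$, then $\KL(\nu\|\mu)=\int\rho\log\rho\,d\mu$. Otherwise $\KL(\nu\|\mu)=\infty$.
\end{definition}

Accordingly, $0\log(0/a)=0$ for $a\ge0$ and $a\log(a/0)=\infty$ for $a>0$. We use the classical data processing inequality in its simplest form. Suppose that a channel maps each input $\xi$ to one of finitely many outputs $m$, with measurable probabilities $K_m(\xi)$. If $p_1,p_2$ are the output laws for the input laws $\mu,\nu$, then
\begin{equation}\label{eq:dpi}
\sum_m p_2^m\log(p_2^m/p_1^m)\le\KL(\nu\|\mu).
\end{equation}
Indeed, we may assume that $\rho$ exists. Jensen's inequality for $u\log u$ under the probability measure $K_m\,d\mu/p_1^m$ bounds the $m$th term by $\int K_m\,\rho\log\rho\,d\mu$; both vanish if $p_1^m=0$. Summing over $m$ gives \eqref{eq:dpi}.

\subsection{Performance Criteria}

False alarms of a stopping time $T$ are measured by the average run length $\bE_\infty^\mu[T]$. Its delay is measured following Lorden \cite{lorden} or Pollak \cite{pollak}:
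\begin{align*}
\WADD^{\mu,\nu}(T)&=\sup_{\tau\ge1}\operatorname{ess\,sup}\bE_\tau^{\mu,\nu}[(T-\tau)^+\mid\mathcal F_{\tau-1}],\\
\CADD^{\mu,\nu}(T)&=\sup_{\tau\ge1}\bE_\tau^{\mu,\nu}[T-\tau\mid T\ge\tau],
\end{align*}
where $\mathcal F_t=\sigma(X_1,\ldots,X_t)$. Since $\{T\ge\tau\}\in\mathcal F_{\tau-1}$, we have $\CADD\le\WADD$.

\subsection{Uncertainty Model}

We are given $n=n_1+n_2$ training samples $z_1,\ldots,z_n$, not necessarily distinct. Those indexed by $A=\{1,\ldots,n_1\}$ are pre-change, and those indexed by $B=\{n_1+1,\ldots,n\}$ are post-change. Let $q_1,q_2\in\mathbb R^n$ be the uniform probability vectors on $A$ and $B$. The empirical distributions are $\mu_0=\sum_l q_1^l\delta_{z_l}$ and $\nu_0=\sum_l q_2^l\delta_{z_l}$.

As in \cite{xie}, the Wasserstein distance $\wass(P,Q)$ is the minimum of $\bE[c(\omega,\omega')]$ over couplings of $\omega\sim P$ and $\omega'\sim Q$. For radii $r_1,r_2\ge0$, the ambiguity sets are
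\begin{equation}\label{eq:balls}
\begin{aligned}
\calP_{\mu_0}&=\{\mu\in\scrP(\cX):\wass(\mu,\mu_0)\le r_1\},\\
\calP_{\nu_0}&=\{\nu\in\scrP(\cX):\wass(\nu,\nu_0)\le r_2\}.
\end{aligned}
\end{equation}

\subsection{Minimax Robust Change Detection}

Let $C(\gamma)$ consist of the stopping times with $\bE_\infty^\mu[T]\ge\gamma$ for every $\mu\in\calP_{\mu_0}$. The robust detection problem is
\begin{equation}\label{eq:minimax}
\inf_{T\in C(\gamma)}\ \sup_{\mu\in\calP_{\mu_0},\,\nu\in\calP_{\nu_0}}\WADD^{\mu,\nu}(T),
\end{equation}
or its analogue with $\CADD$. A family of tests in $C(\gamma)$ is \emph{asymptotically optimal} if the ratio of its worst-case delay to this value tends to one as $\gamma\to\infty$.

\section{Optimal Stopping Time and Theoretical Guarantee}\label{sec:theory}

We first treat the LFDs, which are our main subject. We then turn to the stopping time built from them.

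\subsection{Least Favorable Distributions}

The LFDs are the solutions $(\tilde\mu,\tilde\nu)$ of
\begin{equation}\label{eq:kl}
\min_{\mu\in\calP_{\mu_0},\,\nu\in\calP_{\nu_0}}\KL(\nu\|\mu).
\end{equation}

\begin{theorem}[LFD, Xie \cite{xie}]\label{thm:lfd}
For all $r_1,r_2\ge0$, problem \eqref{eq:kl} has the same value $D^*\in[0,\infty]$ as the convex program
\begin{equation}\label{eq:finite}
\begin{aligned}
\min_{\substack{p_1,p_2\in\mathbb R_+^n\\ \Gamma_1,\Gamma_2\in\mathbb R_+^{n\times n}}}\ &\sum_{m=1}^n p_2^m\log(p_2^m/p_1^m)\\
\textup{subject to}\quad&\sum_{l,m}\Gamma_{k,l,m}\,c(z_l,z_m)\le r_k,\\
&\Gamma_k\bm 1_n=q_k,\ \ \Gamma_k^\top\bm 1_n=p_k,\quad k=1,2.
\end{aligned}
\end{equation}
This program has a minimizer, and every minimizer gives LFDs $\tilde\mu=\sum_m p_1^m\delta_{z_m}$ and $\tilde\nu=\sum_m p_2^m\delta_{z_m}$.
\end{theorem}
\begin{proof}
The proof is in the Appendix. It uses only \eqref{eq:dpi} and inequality \eqref{eq:round} below.
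\end{proof}

\begin{definition}[Rounding]
Let $\xi\in\cX$, $i\in A$ and $j\in B$, and put $d_i=c(z_i,\xi)$ and $d_j=c(z_j,\xi)$. The rounding of $\xi$ between $i$ and $j$ is the random index
\[
M=\begin{cases}
i&\text{with probability } d_j/(d_i+d_j),\\
j&\text{with probability } d_i/(d_i+d_j),
\end{cases}
\]
with $M=i$ if $d_i=d_j=0$.
\end{definition}

For a real number $\xi$ between $z_i$ and $z_j$, this is the familiar unbiased stochastic rounding. In any metric space it satisfies
\begin{equation}\label{eq:round}
\bE[c(z_l,z_M)]\le c(z_l,\xi)\quad\text{for both } l=i \text{ and } l=j.
\end{equation}
Indeed, the left side equals $d_l\,c(z_i,z_j)/(d_i+d_j)$, and $c(z_i,z_j)\le d_i+d_j$. If $d_i=d_j=0$, both sides are zero.

\begin{remark}
Moving $\xi$ deterministically to $z_i$ may take it farther from $z_j$. For this reason the map in \cite{xie} controls only a weighted sum of the two transport terms, and duality is needed to recover the separate constraints. Inequality \eqref{eq:round} controls each cost on its own.
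\end{remark}

\subsection{Optimal Stopping Time}

Given a version $\ell$ of $\log(d\tilde\nu/d\tilde\mu)$, the CUSUM test is
\begin{equation}\label{eq:cusum}
S_t=(S_{t-1})^++\ell(X_t),\quad \cT=\inf\{t:S_t\ge\log\gamma\},
\end{equation}
where $S_0=0$ and $\gamma>1$. In \cite[Theorem 2]{xie}, its asymptotic optimality is deduced from Theorem~\ref{thm:lfd} and \cite{mf}, under the assumption that $\bE^\mu[e^\ell]\le1$ for all $\mu\in\calP_{\mu_0}$.

The LFDs do not determine $\ell$ away from the samples, and the choice matters. For instance, if $e^\ell=0$ there, a change to an atomless law is never detected. For positive radii, \eqref{eq:round} yields a suitable version, and this version satisfies the assumption automatically. The following supplement is not used in the proof of Theorem~\ref{thm:lfd}.

\begin{theorem}[Asymptotic optimality]\label{thm:opt}
Suppose that $r_1,r_2>0$ and that the sets \eqref{eq:balls} are disjoint. Let $(\tilde\mu,\tilde\nu)$ be given by Theorem~\ref{thm:lfd}. Then $0<D^*<\infty$, and there are $\lambda_2\ge0$ and $\beta_j\in\mathbb R$ such that
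\begin{equation}\label{eq:score}
\ell(\xi)=\max_{j\in B}\{\beta_j-\lambda_2c(z_j,\xi)\}
\end{equation}
is a version of $\log(d\tilde\nu/d\tilde\mu)$ with
\begin{equation}\label{eq:wsb}
\bE^\mu[e^\ell]\le1,\quad\bE^\nu[\ell]\ge D^*,\quad\forall\mu\in\calP_{\mu_0},\ \nu\in\calP_{\nu_0}.
\end{equation}
With this $\ell$, the test \eqref{eq:cusum} lies in $C(\gamma)$ and is asymptotically optimal for both $\WADD$ and $\CADD$.
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

The inequalities \eqref{eq:wsb} are the weak stochastic boundedness condition of \cite{mf}, written so that it makes sense when $\nu$ has mass off the samples. They also express the worst-case growth optimality studied for e-variables in \cite{grow,rlrr}. In \cite[Theorem 1]{xgx}, multipliers are used to extend a single-observation test beyond the samples. In \cite[Theorem 3.1]{xlv}, a log-likelihood ratio of the form \eqref{eq:score} is derived for a known pre-change density.

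\subsection{Extensions and Modifications}

\subsubsection{Other divergences}
The proof of Theorem~\ref{thm:lfd} shows that each pair in \eqref{eq:balls} is mapped by one channel to a pair in \eqref{eq:balls} supported on the samples. The channel does not depend on the objective. Hence restricting to the samples preserves the infimum of every divergence that obeys data processing. This covers all $f$-divergences, and so includes the reductions in \cite[Theorem 3]{gxxx} and \cite[Lemma 2]{xgx}.

\subsubsection{Other transport costs}
The triangle inequality cannot be dropped. Take $\cX=\mathbb R$, $c(x,y)=(x-y)^2$, $\mu_0=\delta_0$, $\nu_0=\delta_1$ and $r_1=r_2=1/4$. Both sets contain $\delta_{1/2}$, so \eqref{eq:kl} has value zero. On $\{0,1\}$ the constraints force $\mu(\{1\})\le1/4$ and $\nu(\{1\})\ge3/4$, so \eqref{eq:finite} has a positive value.

\section{Conclusions and Discussions}\label{sec:conclusion}

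We derived the finite program for Wasserstein LFDs from a rounding rule and Jensen's inequality. The same rule gives an asymptotically optimal CUSUM test on the whole sample space, without smoothing or binning. It would be interesting to know whether rounding to a larger finite set gives useful approximations for Wasserstein distances of higher order.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:lfd}]
Fix $\mu\in\calP_{\mu_0}$ and $\nu\in\calP_{\nu_0}$. Draw an index $I\sim q_1$, and then draw $\xi_1$ from an optimal coupling of $\mu_0$ and $\mu$, conditioned on its first coordinate being $z_I$. Construct $(J,\xi_2)$ from $q_2$, $\nu_0$ and $\nu$ in the same way. Then $\xi_1\sim\mu$, $\xi_2\sim\nu$, and
\begin{equation}\label{eq:couple}
\bE[c(z_I,\xi_1)]\le r_1,\qquad\bE[c(z_J,\xi_2)]\le r_2.
\end{equation}
Let $\pi_1(\cdot|\xi)$ be the law of $I$ given $\xi_1=\xi$, and $\pi_2(\cdot|\xi)$ the law of $J$ given $\xi_2=\xi$. Since $A$ and $B$ are finite, these exist as measurable probability vectors, and we fix versions defined at every $\xi\in\cX$. Consider the following channel:
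\begin{quote}
\emph{On input $\xi$, draw $i\sim\pi_1(\cdot|\xi)$ and $j\sim\pi_2(\cdot|\xi)$ independently, and output the rounding $M$ of $\xi$ between $i$ and $j$.}
\end{quote}

Run it with $\xi\sim\mu$. Let $p_1$ be the law of $M$ and $\Gamma_1$ the law of $(i,M)$. The pair $(i,\xi)$ is distributed as $(I,\xi_1)$, so $\Gamma_1$ has marginals $q_1$ and $p_1$. Applying \eqref{eq:round} conditionally on $(\xi,i,j)$ shows that the cost of $\Gamma_1$ is
\[
\bE[c(z_i,z_M)]\le\bE[c(z_i,\xi)]\le r_1.
\]
Now run it with $\xi\sim\nu$, and let $p_2$ be the law of $M$ and $\Gamma_2$ the law of $(j,M)$. In the same way, $\Gamma_2$ has marginals $q_2$ and $p_2$ and cost at most $r_2$. Thus $(p_1,p_2,\Gamma_1,\Gamma_2)$ is feasible for \eqref{eq:finite}. Both runs used the same channel, so by \eqref{eq:dpi} its objective value is at most $\KL(\nu\|\mu)$.

Conversely, given a feasible point of \eqref{eq:finite}, put $\mu=\sum_m p_1^m\delta_{z_m}$ and $\nu=\sum_m p_2^m\delta_{z_m}$. The couplings $\Gamma_1,\Gamma_2$ show that $\mu\in\calP_{\mu_0}$ and $\nu\in\calP_{\nu_0}$. By \eqref{eq:dpi} for the map $m\mapsto z_m$, the divergence $\KL(\nu\|\mu)$ is at most the objective value. Hence the two problems have the same value, and minimizers of \eqref{eq:finite} give minimizers of \eqref{eq:kl}. Finally, \eqref{eq:finite} has a minimizer, because its objective is convex and lower semicontinuous and its feasible set is a compact polytope, which contains the point with $p_k=q_k$ and $\Gamma_k=\operatorname{diag}(q_k)$.
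\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We use two standard results.
\begin{enumerate}
\item[(a)] A finite-dimensional convex program with affine constraints, a finite value, and a feasible point interior to the domain of its objective has multipliers for which the infimum of the Lagrangian equals that value \cite[Theorem 28.2]{rock}.
\item[(b)] If $0<\KL(\nu\|\mu)<\infty$ and $\bE_\infty^\mu[T_\gamma]\ge\gamma$, then $\CADD^{\mu,\nu}(T_\gamma)\ge(1-o(1))\log\gamma/\KL(\nu\|\mu)$ as $\gamma\to\infty$ \cite{lai}; see also \cite[Theorem 1]{rr}.
\end{enumerate}

\emph{Multipliers.} In \eqref{eq:finite}, keep as variables only the rows of $\Gamma_1$ in $A$ and of $\Gamma_2$ in $B$. The other rows vanish, and $p_1,p_2$ are the column sums. Since $r_1,r_2>0$, spreading a little mass from the diagonal gives a feasible point with all these variables positive. Thus $D^*<\infty$ and (a) applies. Also $D^*>0$, because $\tilde\mu\ne\tilde\nu$.

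Write $\lambda_1,\lambda_2\ge0$ for the multipliers of the two budgets, and $\alpha_i$ and $-(1+\beta_j)$ for those of the row sums. Put
\begin{align*}
f_i(\xi)&=\alpha_i+\lambda_1c(z_i,\xi),& U&=\tfrac1{n_1}\textstyle\sum_{i}\alpha_i+\lambda_1r_1,\\
g_j(\xi)&=\beta_j-\lambda_2c(z_j,\xi),& V&=\tfrac1{n_2}\textstyle\sum_{j}\beta_j-\lambda_2r_2.
\end{align*}
Then (a) says that, for all nonnegative $\Gamma_1,\Gamma_2$,
\begin{multline*}
\sum_m p_2^m\log\frac{p_2^m}{p_1^m}+\sum_{i,m}\Gamma_{1,i,m}f_i(z_m)\\
-\sum_{j,m}\Gamma_{2,j,m}\bigl(1+g_j(z_m)\bigr)\ge D^*+U-V-1.
\end{multline*}
Taking $\Gamma_1=0$ and $\Gamma_2=0$ gives $V+1-U\ge D^*$. The left side is positively homogeneous and bounded below, so it is nonnegative. Taking $\Gamma_{1,i,m}=1$, $\Gamma_{2,j,m}=e^{g_j(z_m)}$ and all other entries zero gives $f_i(z_m)\ge e^{g_j(z_m)}$ for all $i,j,m$.

\emph{Extension.} Fix $\xi\in\cX$ and let $M$ be its rounding between $i$ and $j$. By \eqref{eq:round} and Jensen's inequality,
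\[
f_i(\xi)\ge\bE[f_i(z_M)]\ge\bE[e^{g_j(z_M)}]\ge e^{\bE[g_j(z_M)]}\ge e^{g_j(\xi)}.
\]
So $\ell=\max_j g_j$ satisfies $e^\ell\le f_i$ on $\cX$ for every $i\in A$. For any $\mu\in\calP_{\mu_0}$ and $\nu\in\calP_{\nu_0}$, \eqref{eq:couple} now gives
\[
\bE^\mu[e^\ell]\le\bE[f_I(\xi_1)]\le U,\qquad\bE^\nu[\ell]\ge\bE[g_J(\xi_2)]\ge V.
\]
Let $\rho=d\tilde\nu/d\tilde\mu$. We have $\rho\log\rho\ge\rho\ell+\rho-e^\ell$, with equality only where $\rho=e^\ell$. Integrating against $\tilde\mu$,
\[
D^*\ge\bE^{\tilde\nu}[\ell]+1-\bE^{\tilde\mu}[e^\ell]\ge V+1-U\ge D^*.
\]
Equality therefore holds throughout. Hence $e^\ell=\rho$ almost surely under $\tilde\mu$, $U=\bE^{\tilde\mu}[e^\ell]=1$, and $V=\bE^{\tilde\nu}[\ell]=D^*$. This proves \eqref{eq:wsb}.

\emph{The test.} The rest is the classical CUSUM analysis. Define the Shiryaev--Roberts statistic by $R_0=0$ and $R_t=(1+R_{t-1})e^{\ell(X_t)}$. By induction, $e^{S_t}\le R_t$ for $t\ge1$. If $\mu\in\calP_{\mu_0}$ and no change occurs, then $R_t-t$ is a supermartingale by \eqref{eq:wsb}. When $\bE_\infty^\mu[\cT]$ is finite, optional stopping at $\cT\wedge t$ and Fatou's lemma give $\bE_\infty^\mu[\cT]\ge\bE_\infty^\mu[R_\cT]\ge\gamma$. Thus $\cT\in C(\gamma)$.

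Suppose that a change to $\nu\in\calP_{\nu_0}$ occurs at $\tau$. Let $N$ be the first $k$ at which $W_k=\sum_{t=\tau}^{\tau+k-1}\ell(X_t)$ is at least $\log\gamma$. Then $N$ is independent of $\mathcal F_{\tau-1}$, and $(\cT-\tau)^+\le N$ because $S_{\tau+k-1}\ge W_k$. Since $\ell\le\bar\beta:=\max_j\beta_j$, Wald's identity and \eqref{eq:wsb} give
\[
D^*\,\bE[N\wedge k]\le\bE[W_{N\wedge k}]\le\log\gamma+\bar\beta.
\]
Letting $k\to\infty$ bounds both delays of $\cT$ by $(\log\gamma+\bar\beta)/D^*$, uniformly over the ambiguity sets. Result (b) for $(\tilde\mu,\tilde\nu)$, together with $\CADD\le\WADD$, gives the matching lower bound for both forms of \eqref{eq:minimax}.
\end{proof}

\end{document}
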